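# How Much Can Downstream Data Boost Pretext-Based Self-Supervised Learning? A Polylogarithmic Law for Every Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Without conditional independence (CI), a linear probe on a $d$-dimensional pretext representation can need order $d$ labels. Teng, Huang and He (2022) asked whether downstream labels can remove this cost by training a processor that restores CI, and showed that a natural training loss fails. We determine what arbitrary algorithms can achieve. In our model the data come from an unknown generator with Gaussian latents, the labels are bounded, and the task is stable under augmentation up to error $\alpha$. The representation is arbitrary.

Given unlimited unlabeled data, every excess risk above $\alpha$ is reached with $\operatorname{polylog}(d)$ labels, whereas every risk below $\alpha$ needs $\Omega(d)$. For small $\alpha$, the minimax risk is a staircase whose $k$-th drop occurs at $(\log d)^{2k+o(1)}$ labels. If the representation fits the task only up to error $\delta$, the label complexity is $\big(d^{1/\sqrt{\log(1/\delta)}}\log d\big)^{\Theta(1)}$. Behind these results is a geometric theorem: in any $d$-dimensional space of functions on Gaussian space, the degree-$k$ parts of the bounded functions have metric entropy $O(\log^{2k}d)$.

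## 1 INTRODUCTION

Pretext-based self-supervised learning (SSL) trains a representation to predict a target that needs no annotation, such as a missing patch or a color channel. A linear probe on this representation is then fitted to the downstream task. The purpose is to save labels.

Lee et al. (2021) identified one mechanism for the saving. Let $x,z,y$ be the input, the pretext target and the downstream label. If $x\perp z\mid y$, the representation has low rank and $\tilde O(\dim y)$ labels suffice. When this CI condition fails, the representation also encodes information irrelevant to $y$, and the cost can rise to order $d_z=\dim z$.

Teng, Huang and He (2022) proposed to spend some labels on a *processor* $f$ that removes the irrelevant information. They proved that the minimizers of their training loss can fail unless the number of labels matches the capacity of the processor class. These bounds concern a particular family of losses, and a proof that boosting is possible was left open. This leads to the question:

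> *Over all algorithms, how many labels are needed to remove the redundant information from a pretext representation?*

One might expect the answer $d_z$, since nothing makes the task sparse in the representation. For unbounded regression this is correct. For classification we show that it is wrong by an exponential factor. A conditional probability is bounded at every input, and a $d_z$-dimensional linear space contains very few functions that are both bounded and stable. Unlabeled data can list these functions, and a few labels can choose among them.

Section 2 sets up the model, Section 3 gives the algorithm, and Section 4 states the results. All proofs are in the supplementary material. Our contributions are as follows.

- *Boosting for every representation.* A processor can be learned from $\operatorname{polylog}(d_z)$ labels. The bound involves no input dimension, model capacity, sparsity or spectral decay. Kernel probes on label-blind features can need $\Omega(d_z)$ labels.
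- *Matching lower bounds.* We find the exact exponent of $\log d_z$ at each step of the learning curve. We also find the effect of approximation error, up to a constant in the exponent. The lower bounds hold for all algorithms, even when a perfect processor is promised to exist.
- *Technical contribution.* We prove an entropy bound for bounded functions in an arbitrary finite-dimensional space. The closest earlier bounds concern low-degree or Fourier-sparse functions on the discrete cube.

The results are information-theoretic. Like the lower bounds of Teng et al., they allow unlimited unlabeled data. We make no claim about running time.

## 2 NOTATIONS AND PROBLEM FORMULATION

We write $\|\cdot\|$ for $L^2$ norms and $|\cdot|$ for Euclidean and Hilbert–Schmidt norms.

**Data Distribution.** The label satisfies $y\in[-1,1]$, and $\eta(x)=\mathbb E[y\mid x]$ is called the *task*. Multi-class labels can be treated one coordinate at a time. The excess square risk of a predictor $f$ is $\|f-\eta\|^2$.

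An input and its augmented view are generated as
$$x=\Phi(g),\qquad x'=\Phi(g'),\qquad g'=\rho g+\sqrt{1-\rho^2}\,g''.$$
Here $g,g''$ are independent with standard Gaussian law $\gamma_N$ on $\mathbb R^N$, and $\rho\in(0,1)$. The dimension $N$ and the measurable generator $\Phi$ are arbitrary. For example, the coordinatewise sign map gives the uniform cube with random bit flips. For $\alpha\in(0,1]$, a task is *$\alpha$-stable* if
$$\tfrac12\,\mathbb E\big(\eta(x)-\eta(x')\big)^2\le\alpha .$$

**Pretext-based Self-Supervised Learning.** Pretraining produces a square-integrable map $\psi$ with values in $\mathbb R^{d_z}$, ideally $\psi(x)=\mathbb E[z\mid x]$. We assume nothing else about $\psi$. The linear probes form the space
$$H=\operatorname{span}(1,\psi_1,\dots,\psi_{d_z}),\qquad \dim H\le d:=d_z+1,$$
and we take $d\ge3$. The bounded tasks that $\psi$ represents up to error $\delta$ form the set
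$$K_\delta(H)=\{\eta:\ |\eta|\le1,\ \operatorname{dist}(\eta,H)\le\delta\}.$$
For instance, $\delta=0$ when $\psi=\mathbb E[z\mid x]$ and $y$ is linear in $z$. The hard distributions of Teng et al. have such a linear relation. Let $\mathcal C_\delta$ be the set of $\alpha$-stable members of $K_\delta(H)$.

The learner knows $\psi$, the unlabeled distributions of $(x,z)$ and $(x,x')$, and the numbers $\alpha,\rho,\delta$. It receives $n$ independent pairs $(x_i,y_i)$. The minimax risk is
$$\mathcal R(n,d,\delta)=\sup_{N,\Phi,\psi}\ \inf_{\hat f}\ \sup_{\eta\in\mathcal C_\delta}\mathbb E\|\hat f-\eta\|^2,$$
where the last supremum also ranges over label laws with conditional mean $\eta$. Our results are expressed through
$$\sigma_k^2=\frac{\alpha}{1-\rho^{k+1}},\qquad \Lambda(d,\delta)=d^{1/\sqrt{\log(1/\delta)}}\log d,\qquad \Lambda(d,0)=\log d .$$
The sequence $\sigma_k^2$ decreases to $\alpha$.

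**Conditional Independence.** Assume $\mathbb E|z|^2<\infty$ and $\mathbb Ey^2>0$. Following Teng et al., put
$$\operatorname{Cov}[f,z\mid y]=\mathbb E[fz^\top]-\mathbb E[fy]\,\mathbb E[yz^\top]/\mathbb Ey^2 .$$
We call a processor *perfect* if it meets their two criteria:

- **(C1)** $\operatorname{Cov}[f(x),z\mid y]=0$.
- **(C2)** $f$ minimizes $\min_W\mathbb E(y-Wf(x))^2$ among all square-integrable maps.

## 3 LEARNING PROCESSOR $f$

### 3.1 Algorithm Design

Fix a radius $\lambda>0$.

- *Step 1 (unlabeled).* Take a smallest list $\mathcal L$ of $[-1,1]$-valued functions of $x$ such that every member of $\mathcal C_\delta$ is within distance $\lambda$ of the list.
- *Step 2 (downstream).* Return $\hat f\in\arg\min_{f\in\mathcal L}\sum_i(y_i-f(x_i))^2$.

The class $\mathcal C_\delta$ is determined by what the learner knows, so neither step uses $\Phi$ or the latents. Selection from a cover is classical (Benedek and Itai, 1991; Balcan and Blum, 2010). The work lies in proving that the list is short.

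### 3.2 Rationality of the Algorithm

The algorithm has no penalty for (C1). None is needed, because excess risk controls both criteria.

**Proposition 1 (Rationality).** *Every real square-integrable $f$ satisfies*
$$\min_w\mathbb E(y-wf(x))^2\le\mathbb E(y-\eta(x))^2+\|f-\eta\|^2 .$$
*If a perfect processor of any output dimension exists, then also*
$$\big|\operatorname{Cov}[f,\langle a,z\rangle\mid y]\big|\le\|f-\eta\|\,\|\langle a,z\rangle\|\qquad\text{for all }a\in\mathbb R^{d_z}.$$

Thus $\hat f$ is a one-dimensional approximate processor and also the final predictor. The number $n$ counts all labels used.

## 4 FEW DOWNSTREAM SAMPLES PROVABLY SUFFICE

### 4.1 Warm-Up: Label-Blind Features

Call a method a *label-blind kernel probe* if it chooses a feature map $\varphi$ without labels and outputs a predictor $b+\sum_ic_i\langle\varphi(x_i),\varphi(\cdot)\rangle$. Minimum-norm least squares and ridge regression on any pretrained features have this form. The dimension argument of Warmuth and Vishwanathan (2005) gives the following baseline.

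**Proposition 2 (Baseline).** *If $\sigma_0<1$, there is an instance with $\delta=0$ on which every label-blind kernel probe has worst-case risk at least*
$$\sigma_0^2(1-\sigma_0^2)\Big(1-\frac{n+1}{d_z}\Big).$$

The best constant predictor already has risk at most $\sigma_0^2$. For small $\alpha$, these probes therefore gain almost nothing from $o(d_z)$ labels.

### 4.2 Model-Free Results

Let $\Pi_k$ be the projection of $L^2(\gamma_N)$ onto Hermite degree $k$. Consider finite families $F\subset K_\delta(H)$ with $\|\Pi_k(\eta-\eta')\|>\varepsilon$ for all distinct $\eta,\eta'\in F$. Let $E_k(d,\delta,\varepsilon)$ be the supremum of $\log|F|$ over all such families, all $N$, and all subspaces $H\subset L^2(\gamma_N)$ of dimension at most $d$.

**Theorem 1 (Entropy of Bounded Functions).** *For every $k\ge1$ and $\varepsilon\in(0,1)$ there are $C,\delta_0>0$ such that, for all $d\ge3$,*
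$$E_k(d,0,\varepsilon)\le C(\log d)^{2k},\qquad E_k(d,\delta,\varepsilon)\le\Lambda(d,\delta)^C\quad(0\le\delta\le\delta_0).$$

With the $L^2$ unit ball in place of the bounded functions, the entropy can be of order $d$.

For $k=1$ and $\delta=0$, the theorem follows from Pisier's $K$-convexity estimate and Sudakov's inequality. Two further arguments give the general case. To handle $\delta>0$, we show that a bounded function with a linear component also has a high-degree component in the same direction. A $d$-dimensional space has room for few such components. To handle $k>1$, we show that a $k$-tensor can be described with $O(E^k)$ bits if each of its random fibers can be described with $E$ bits.

**Theorem 2 (Minimax Staircase).** *Fix $\alpha,\rho$ and an integer $k\ge0$, and let $d\to\infty$.*

*(a) If $n/(\log d)^{2k}\to\infty$, then*
$$\limsup\mathcal R(n,d,0)\le\sigma_k^2 .$$
*The algorithm of Section 3 attains this bound.*

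*(b) If $\sigma_k<1$ and $n=o\big((\log d/\log\log d)^{2k+2}\big)$, then*
$$\liminf\mathcal R(n,d,0)\ge\sigma_k^2(1-\sigma_k^2)^2 .$$

So for $n=(\log d)^a$ with $2k<a<2k+2$, the limiting risk is $\sigma_k^2$, up to a factor that tends to one as $\alpha\to0$. In particular, the exponent $2k$ in Theorem 1 is optimal.

**Remark 1.** Without a representation, the proof of (b) gives the same lower bound whenever $n=o(N^{k+1})$. In the minimax sense, a representation that contains the task reduces the latent dimension from $N$ to about $\log^2d$.

**Remark 2.** Stability enters (a) only through the bound $\sum_{j>k}\|\Pi_j(\eta\circ\Phi)\|^2\le\sigma_k^2$. If $\Phi$ is $1$-Lipschitz and the tasks are $L$-Lipschitz, this sum is at most $L^2/(k+1)$. Covering the $L$-Lipschitz members of $K_0(H)$ then attains any fixed accuracy with $\operatorname{polylog}(d)$ labels and no augmentation.

### 4.3 Results with Approximation Error

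Pretrained representations are rarely exact. For a target risk $r$, let $n^*$ be the least $n$ with $\mathcal R(n,d,\delta)\le r$.

**Theorem 3 (Label Complexity).** *Fix $\alpha,\rho$ and $r>0$. There are $c,C,\delta_0,d_0>0$ such that the following hold for $d\ge d_0$ and $0\le\delta\le\delta_0$.*

*(a) If $r>\alpha$, then $n^*\le\Lambda(d,\delta)^C$.*

*(b) If $\sigma_0<1$ and $r<\sigma_0^2(1-\sigma_0^2)^2$, then $n^*\ge\Lambda(d,\delta)^c$.*

*(c) If $r<\alpha$, then $n^*\ge(1-r/\alpha)\,d_z$.*

When (a) and (b) both apply,
$$n^*=\Big(d^{1/\sqrt{\log(1/\delta)}}\,\log d\Big)^{\Theta(1)}.$$
A sufficiently small constant error already gives a polynomial saving over Proposition 2. Any vanishing error gives $d^{o(1)}$ labels, and error $1/d$ gives $\exp\Theta(\sqrt{\log d})$.

**Remark 3.** The lower bounds in Theorems 2 and 3 hold even if a perfect processor is promised to exist (Appendix E.4).

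**Remark 4.** Boundedness is necessary. Let $x=z=g\in\mathbb R^{d_z}$ and $y=\langle w,x\rangle$, with $w$ uniform on the sphere of radius $\sigma_0$. These tasks are stable. The part of $w$ orthogonal to the sample has a symmetric posterior, so every learner has risk at least $\sigma_0^2(1-n/d_z)$. Stability is necessary too, by Theorem 3(c) with $\alpha=1$.

### 4.4 Model-Dependent Results

The staircase also holds for nonlinear heads.

**Corollary 1 (Bounded Logits).** *Fix $\beta\ge1$. Theorem 2 holds with $\mathcal C_0$ replaced by the $\alpha$-stable tasks of the form $\phi(h)$, where $h\in H$, $|h|\le\beta$, and $\phi:\mathbb R\to[-1,1]$ is an unknown $1$-Lipschitz function.*

This includes logistic probes with bounded logits. The latent model and stability can also be exchanged for the sub-Gaussian feature assumption of Lee et al.

**Corollary 2 (Sub-Gaussian Features).** *Let $x$ have any distribution. Suppose that for some $\kappa\ge1$, every centered $h\in H$ satisfies $\mathbb P(|h|>\kappa t\|h\|)\le2e^{-t^2/2}$ for all $t>0$. Then selection from a cover of $K_0(H)$ has risk $O(\kappa\log d/\sqrt n)$ on every task in $K_0(H)$.*

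## 5 RELATED WORKS

**Theory for Self-Supervised Learning.** The problem and the two criteria come from Teng et al. (2022), who build on Lee et al. (2021). Our results are consistent with their negative results, since we do not minimize their loss. HaoChen et al. (2021) and Oberman (2026) study downstream learning through augmentation graphs, and Ge et al. (2023) through latent variable models. We know of no earlier guarantee that is polylogarithmic in the dimension of an arbitrary representation.

**Learning Bounded Functions.** The closest results are those of Eskenazis and Ivanisvili (2022) and Eskenazis, Ivanisvili and Streck (2023). They prove logarithmic sample and entropy bounds for bounded low-degree polynomials on the cube, and sample bounds for Fourier-concentrated classes. Their arguments use the Walsh basis, and for those spaces they need only one logarithm. Theorem 1 covers every subspace, and Theorem 2 shows that higher powers of the logarithm are then unavoidable. Bizeul and Klartag (2025) treat Lipschitz functions without a representation, where the entropy is polynomial in the ambient dimension. Ghorbani et al. (2021) found a staircase in powers of the ambient dimension for kernel regression.

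**Techniques.** The width bound in Lemma 1 is due to Pisier (1980), and its proof through Bernstein's inequality follows Bourgain and Milman (1987). Our hard instances extend Bourgain's (1984) example, in the Chebyshev form noted by Iyer et al. (2020). Lemma 2 uses the near-orthogonality of Hermite ridge functions, familiar from Diakonikolas et al. (2017), and greedy approximation as in Jones (1992). Lemma 4 is related to Talagrand's (1992) minoration for chaos of order two. Its single decoding step is standard in compressed sensing (Cohen et al., 2009).

## 6 FUTURE WORK

We have shown that downstream labels can remove the cost of redundant pretext information, up to polylogarithmic factors, for every representation in our model. The main remaining question is whether this can be done in polynomial time, and with how many unlabeled samples. Theorem 2 also leaves a gap of powers of $\log\log d$ in the location of each step, and we have not optimized the dependence on $k$. Finally, it would be useful to replace Gaussian latents by any hypercontractive augmentation.

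---

# Supplementary Material

Appendix A lists the standard facts we use. Appendix B proves the propositions, Appendices C–E prove Theorems 1–3, and Appendix F proves the corollaries.

## A Standard Facts

Let $P_H$ denote orthogonal projection onto $H$. For $h\in L^2(\gamma_N)$ put $v(h)=\mathbb E[h(g)g]$, so that $|v(h)|=\|\Pi_1h\|$.

**(F1) Hermite analysis** (O'Donnell, 2014). For $|t|<1$,
$$T_th(g):=\mathbb E_{g''}\,h\big(tg+\sqrt{1-t^2}\,g''\big)=\sum_jt^j\,\Pi_jh(g).$$
For a unit vector $u$, let $e_{j,u}$ be the $j$-th orthonormal Hermite polynomial evaluated at $\langle u,g\rangle$. Then, for all real $t$,
$$\langle e_{j,u},e_{j,u'}\rangle=\langle u,u'\rangle^j,\qquad e^{t\langle u,g\rangle-t^2/2}=\sum_j\frac{t^j}{\sqrt{j!}}\,e_{j,u}.$$
A polynomial $p$ of degree $k$ satisfies $\mathbb Ep^4\le9^k\|p\|^4$.

**(F2) Bernstein's inequality.** If $\deg p\le D$ and $|p|\le M$ on $[-R,R]$, then $|p'(0)|\le DM/R$.

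**(F3) Sudakov's inequality** (Vershynin, 2018). If a finite set $V\subset\mathbb R^N$ has pairwise distances at least $\varepsilon$, then $\varepsilon\sqrt{\log|V|}\le C\,\mathbb E\max_{v\in V}\langle v,g\rangle$.

**(F4) Nets.** For $\varepsilon\le L$, an $m$-dimensional Euclidean ball of radius $L$ has an $\varepsilon$-net of size at most $(3L/\varepsilon)^m$.

**(F5) Selection** (Györfi et al., 2002, Theorem 7.1). For $a\in(0,1]$, Step 2 of the algorithm satisfies, with an absolute constant $C$,
$$\mathbb E\|\hat f-\eta\|^2\le(1+a)\min_{f\in\mathcal L}\|f-\eta\|^2+\frac{C(1+\log|\mathcal L|)}{an}.$$

**(F6) Sub-Gaussian coupling** (van Handel, 2025, Corollary 1.2). Let $U$ be a centered random vector with $\mathbb P(|\langle u,U\rangle|>t)\le2e^{-t^2/2}$ for all unit $u$ and all $t>0$. Then $U$ can be coupled with a standard Gaussian $g$ so that $U=c_0\,\mathbb E[g\mid U]$, where $c_0$ is absolute. We use this only for Corollary 2.

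## B Proofs of Propositions 1 and 2

**Proposition 1.** For the first claim take $w=1$.

For the second, let $f^*$ be perfect. By (C2), $\eta=Wf^*$ almost surely for some $W$. By (C1) and linearity, $\operatorname{Cov}[\eta,z\mid y]=0$. Let $\tilde z$ be the residual of $\langle a,z\rangle$ after projection onto $y$. Then
$$\operatorname{Cov}[f,\langle a,z\rangle\mid y]=\mathbb E[f\tilde z]=\mathbb E[(f-\eta)\tilde z].$$
Apply Cauchy–Schwarz and $\|\tilde z\|\le\|\langle a,z\rangle\|$. ∎

**Proposition 2.** Let $x=g\in\mathbb R^{d_z}$ and $z_j=\psi_j(x)=\sin(\sigma_0x_j)$. Each $\psi_j$ lies in $\mathcal C_0$, because
$$\tfrac12\mathbb E(\psi_j(x)-\psi_j(x'))^2\le\sigma_0^2(1-\rho)=\alpha .$$
These tasks are orthogonal, and $\|\psi_j\|^2=(1-e^{-2\sigma_0^2})/2\ge\sigma_0^2(1-\sigma_0^2)$.

Any output of finite risk lies in a subspace $V\subset L^2$ of dimension at most $n+1$ that does not depend on the labels. Bessel's inequality gives $\sum_j\|P_V\psi_j\|^2\le(n+1)\|\psi_1\|^2$. Averaging $\operatorname{dist}(\psi_j,V)^2$ over $j$ proves the claim. ∎

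## C Proof of Theorem 1

Lemmas 1 and 2 treat degree one. Lemmas 3 and 4 reduce every other degree to it.

**Lemma 1.** *$E_1(d,0,\varepsilon)\le C\varepsilon^{-2}\log^2d$ for an absolute constant $C$.*

**Lemma 2.** *For each $\varepsilon\in(0,1)$ there are $C,\delta_0>0$ such that $E_1(d,\delta,4\varepsilon)\le\Lambda(d,\delta)^C$ for $\delta\le\delta_0$.*

Let $A_\eta$ be the symmetric $k$-linear form for which the homogeneous degree-$k$ part of the polynomial $\Pi_k\eta$ is $A_\eta(g,\dots,g)/\sqrt{k!}$. The map $\eta\mapsto A_\eta$ is linear. For independent standard Gaussian vectors $g_1,\dots,g_k$,
$$\|\Pi_k\eta\|^2=|A_\eta|^2=\mathbb EA_\eta(g_1,\dots,g_k)^2 .$$
For $\mathbf g=(g_2,\dots,g_k)$, we regard the *fiber* $A(\cdot,\mathbf g)$ as a vector in $\mathbb R^N$.

A family of forms has an *$(E,B,\varepsilon)$ fiber code* if there are nonempty sets $\mathcal N(\mathbf g)\subset\mathbb R^N$, measurable in $\mathbf g$, with two properties. Each set has at most $e^E$ points, all of norm at most $B$. Each form $A$ in the family satisfies
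$$\mathbb E\operatorname{dist}\big(A(\cdot,\mathbf g),\mathcal N(\mathbf g)\big)^2\le\varepsilon^2 .$$

**Lemma 3.** *For $k\ge2$ and $\varepsilon\in(0,1)$ there is $B=B(k,\varepsilon)\ge1$ with the following property. For every finite $F\subset K_\delta(H)$, the family $\{A_\eta:\eta\in F\}$ has an $(E,B,3\varepsilon)$ fiber code with $E=1+E_1(d,B\delta/\varepsilon,\varepsilon/B)$.*

**Lemma 4.** *Let $\mathcal T$ be a finite family of symmetric $k$-linear forms of norm at most one. Suppose that it has an $(E,B,\varepsilon)$ fiber code with $\varepsilon<1\le B$, and that its pairwise distances exceed $4^{k+2}\varepsilon$. Then $\log|\mathcal T|\le C(k,B,\varepsilon)(1+E)^k$.*

*Proof of Theorem 1.* Lemmas 1 and 2 give the case $k=1$. For $k\ge2$, apply Lemma 3 with accuracy $\varepsilon/(3\cdot4^{k+2})$, and then Lemma 4. This gives constants $C,C'$, depending only on $k$ and $\varepsilon$, such that
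$$E_k(d,\delta,\varepsilon)\le C\big(2+E_1(d,C'\delta,1/C')\big)^k .$$
For $\delta=0$, apply Lemma 1. For small $\delta>0$, apply Lemma 2 together with $C'\delta\le\sqrt\delta$ and $\Lambda(d,\sqrt\delta)\le\Lambda(d,\delta)^2$. Constant factors can be absorbed into the exponent, since $\Lambda\ge\log3>1$. ∎

### C.1 Proof of Lemma 1

Let $F\subset K_0(H)$ be finite. Let $\eta^g\in F$ maximize $\langle v(\eta),g\rangle$, with ties broken by a fixed order. Put $a_j=\mathbb E[(\Pi_j\eta^g)(g)]$, so that $a_1=\mathbb E\max_{\eta\in F}\langle v(\eta),g\rangle$.

Let $(h_l)$ be an orthonormal basis of $H$. Every $\eta\in F$ has norm at most one, so $|\Pi_j\eta|\le(\sum_l(\Pi_jh_l)^2)^{1/2}$ pointwise. Hence $|a_j|\le\sqrt d$. On the other hand, $T_t$ is an averaging operator, so
$$\Big|\sum_ja_jt^j\Big|=\big|\mathbb E[(T_t\eta^g)(g)]\big|\le1\qquad(|t|<1).$$

Truncate this series at degree $D=\lceil\log_2d\rceil$. On $[-\frac12,\frac12]$ the remainder is at most $\sqrt d\,2^{-D}\le1$, so the truncation is bounded by $2$. By (F2), $a_1\le4D$. Now apply (F3). ∎

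### C.2 Proof of Lemma 2

Put $R_0=20/\varepsilon$ and
$$R=\min\{\sqrt{2\log(1/\delta)},\,R_0\log d\},\qquad J=\lceil\varepsilon R/10\rceil,\qquad\tau=(2R)^{-2}(2d)^{-1/J}.$$
Choose $\delta_0\le\varepsilon/2$ so small that $R\ge R_0$. Then $J\ge2$. Call a unit vector $u$ *heavy* if $\langle u,v(\eta)\rangle\ge\varepsilon$ for some $\eta\in K_\delta(H)$.

**Step 1: a heavy direction appears in $H$ at high degree.** We claim that every heavy $u$ has an index $j$ with
$$J\le j\le11R^2,\qquad\|P_He_{j,u}\|\ge(2R)^{-j}.\tag{1}$$

Let $\eta$ be a witness for $u$. Put $h=P_H\eta$ and $c_j=\langle h,e_{j,u}\rangle$. Then $c_1\ge\varepsilon-\delta\ge\varepsilon/2$ and $|c_j|\le\|P_He_{j,u}\|\le1$. Consider
$$\phi(t)=\mathbb E\big[h(g)\,e^{t\langle u,g\rangle-t^2/2}\big]=\sum_j\frac{c_jt^j}{\sqrt{j!}}.$$
The exponential is a probability density with $L^2$ norm $e^{t^2/2}$. Since $|\eta|\le1$ and $\|h-\eta\|\le\delta$, we get $|\phi(t)|\le1+\delta e^{t^2/2}\le2$ on $[-R,R]$.

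Suppose that $|c_j|R^j/\sqrt{j!}<2^{-j}$ for all $j\ge J$. Then the Taylor polynomial of $\phi$ of degree $J-1$ is bounded by $3$ on $[-R,R]$. By (F2), $c_1\le3(J-1)/R\le3\varepsilon/10$, a contradiction.

Hence some $j\ge J$ has $1\ge|c_j|\ge\sqrt{j!}\,(2R)^{-j}$. Since $j!\ge(j/e)^j$, this forces $j\le4eR^2$, and (1) follows.

**Step 2: few heavy directions are nearly orthogonal.** Let $u_1,\dots,u_L$ satisfy (1) with the same $j$, and suppose $|\langle u_i,u_{i'}\rangle|\le\tau$ for $i\ne i'$. By (F1), the Gram matrix of the functions $e_{j,u_i}$ has operator norm at most $1+L\tau^j$. Summing over an orthonormal basis of $H$ gives
$$L(2R)^{-2j}\le\sum_i\|P_He_{j,u_i}\|^2\le d(1+L\tau^j)\le d+\tfrac12L(2R)^{-2j}.$$
Thus $L\le2d(2R)^{2j}$.

Summing over $j$, any set of heavy vectors with pairwise inner products at most $\tau$ in absolute value has size at most $22R^2d(2R)^{22R^2}$. Fix a maximal such set $S$. Since $R\le R_0\log d$, we have $\log(1+|S|)\le C\log^3d$. By maximality, every heavy $u$ has $|\langle u,s\rangle|>\tau$ for some $s\in S$.

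**Step 3: every linear part is sparse over $S$.** Fix $\eta\in K_\delta(H)$ and start from the subspace $V=\{0\}$. Let $w=v(\eta)-P_Vv(\eta)$. If $|w|>\varepsilon$, then $w/|w|$ is heavy, because $\langle w/|w|,v(\eta)\rangle=|w|$. So some $s\in S$ has $|\langle w,s\rangle|>\tau\varepsilon$. Adjoining $s$ to $V$ lowers $|w|^2$ by at least $\tau^2\varepsilon^2$.

Since $|v(\eta)|\le1$, this process stops within $m=\lceil(\tau\varepsilon)^{-2}\rceil$ steps. Every $v(\eta)$ is therefore within $\varepsilon$ of the unit ball of one of at most $(1+|S|)^m$ subspaces of dimension at most $m$. Applying (F4) to these balls gives a cover of radius $2\varepsilon$. Hence
$$E_1(d,\delta,4\varepsilon)\le m\log\frac{3(1+|S|)}{\varepsilon}\le C(\log d)^7\,d^{40/(\varepsilon R)}.$$
If $R=R_0\log d$, the last factor is $e^2$. Otherwise it is at most $\Lambda(d,\delta)^C$. ∎

### C.3 Proof of Lemma 3

Put $t=\varepsilon k^{-k/2}$ and $B=k^{k/2}/(t^k\sqrt{k!})$. With independent uniform signs $s_i$, define
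$$(Dh)(g_1,\dots,g_k)=\mathbb E_s\Big[s_1\cdots s_k\,(T_th)\Big(\frac{s_1g_1+\dots+s_kg_k}{\sqrt k}\Big)\Big].$$
The operator $D$ is linear and contracts both the $L^2$ and the $L^\infty$ norm.

It annihilates polynomials of degree below $k$, since each monomial in their expansion omits some $g_i$. In degree $k$ it keeps only the terms that contain every $g_i$, which gives $D\Pi_kh=A_h/B$. On the higher degrees its $L^2$ norm is at most $t^{k+1}$. So for $\eta\in F$,
$$\|B\,D\eta-A_\eta\|\le Bt^{k+1}\le\varepsilon .$$

Put $w_\eta(\mathbf g)=B\,v(D\eta(\cdot,\mathbf g))$. Then $|w_\eta|\le B$. Projecting the last inequality onto degree one in $g_1$ gives
$$\mathbb E|w_\eta(\mathbf g)-A_\eta(\cdot,\mathbf g)|^2\le\varepsilon^2.\tag{2}$$

For almost every $\mathbf g$, the set $H_{\mathbf g}=\{Dh(\cdot,\mathbf g):h\in H\}$ is a subspace of $L^2(\gamma_N)$ of dimension at most $d$. Call $\eta$ *good at* $\mathbf g$ if
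$$\|D(\eta-P_H\eta)(\cdot,\mathbf g)\|\le B\delta/\varepsilon .$$
In that case $D\eta(\cdot,\mathbf g)\in K_{B\delta/\varepsilon}(H_{\mathbf g})$. By Markov's inequality, each $\eta$ is good except with probability at most $\varepsilon^2/B^2$. When $\delta=0$ it is always good.

Scan the good members of $F$ in a fixed order. Keep $w_\eta(\mathbf g)$ if it is farther than $\varepsilon$ from all points kept so far. Let $\mathcal N(\mathbf g)$ consist of the kept points and $0$. This set is measurable in $\mathbf g$, and it has at most $e^E$ points by the definition of $E_1$. Finally,
$$\mathbb E\operatorname{dist}(w_\eta(\mathbf g),\mathcal N(\mathbf g))^2\le\varepsilon^2+B^2\cdot\varepsilon^2/B^2=2\varepsilon^2 .$$
Together with (2), this bounds the fiber error by $(1+\sqrt2)\varepsilon\le3\varepsilon$. ∎

### C.4 Proof of Lemma 4

We record each form on a random grid of $m^k$ points, where
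$$m=\big\lceil4\big(E+2\log(2B/\varepsilon)\big)\big\rceil,$$
and then reconstruct it one argument at a time. For an array $u$, write $|u|_*$ for the root mean square of its entries.

**Step 1: decoding one vector.** Let $G$ be an $m\times N$ standard Gaussian matrix. Let $v$ be a random vector, and let $\mathcal N$ be a random nonempty set of at most $e^E$ points of norm at most $B$. Assume that $(v,\mathcal N)$ is independent of $G$. Given any random $u\in\mathbb R^m$, possibly dependent on $G$, let $\hat v$ minimize $|Gc-u|_*$ over $c\in\mathcal N$. We claim that
$$\big(\mathbb E|\hat v-v|^2\big)^{1/2}\le5\big(\mathbb E\operatorname{dist}(v,\mathcal N)^2\big)^{1/2}+4\big(\mathbb E|Gv-u|_*^2\big)^{1/2}+\varepsilon.\tag{3}$$

Let $c^*$ be a nearest point of $\mathcal N$ to $v$. Let $\mathcal E$ be the event that $|c-c^*|\le2|G(c-c^*)|_*$ for all $c\in\mathcal N$. The Chernoff bound $\mathbb P(\chi_m^2\le m/4)\le e^{-m/4}$ and a union bound give $\mathbb P(\mathcal E^c)\le(\varepsilon/2B)^2$.

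On $\mathcal E$, minimality of $\hat v$ gives $|\hat v-c^*|\le4|Gc^*-u|_*$. Hence we always have
$$|\hat v-v|\le|c^*-v|+4|G(c^*-v)|_*+4|Gv-u|_*+2B\,\mathbf 1_{\mathcal E^c}.$$
Take $L^2$ norms and use $\mathbb E|G(c^*-v)|_*^2=\mathbb E|c^*-v|^2$. This proves (3).

**Step 2: encoding.** Let $G_1,\dots,G_k$ be independent $m\times N$ standard Gaussian matrices, and let $g_i^1,\dots,g_i^m$ be the rows of $G_i$. For $A\in\mathcal T$, define the array
$$S_A(a_1,\dots,a_k)=A(g_1^{a_1},\dots,g_k^{a_k}).$$
By Jensen's inequality and (F1), $\mathbb E|S_A|_*^4\le9^k$.

Put $L=3^k/\varepsilon$. Let $\mathcal Q$ consist of $0$ and an $\varepsilon$-net of the $|\cdot|_*$-ball of radius $L$. By (F4) we may take $|\mathcal Q|\le1+(3L/\varepsilon)^{m^k}$. Let $q_A$ be a nearest point of $\mathcal Q$ to $S_A$. Then
$$\mathbb E|q_A-S_A|_*^2\le\varepsilon^2+9^k/L^2=2\varepsilon^2.\tag{4}$$

**Step 3: reconstruction.** Given the matrices and an array $q\in\mathcal Q$, we define functions $D_i^q(a_1,\dots,a_i,g_{i+1},\dots,g_k)$ for $i=k,\dots,0$. Start from $D_k^q=q$. To pass from $i$ to $i-1$, put
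$$\mathbf g=(g_1^{a_1},\dots,g_{i-1}^{a_{i-1}},g_{i+1},\dots,g_k),\qquad u_b=D_i^q(a_1,\dots,a_{i-1},b,g_{i+1},\dots,g_k).$$
Let $\hat v$ minimize $|G_ic-u|_*$ over $c\in\mathcal N(\mathbf g)$, with ties broken lexicographically. Set $D_{i-1}^q=\langle\hat v,g_i\rangle$. This construction does not refer to any particular $A$.

Now fix $A$ and take $q=q_A$. Let the $a_i$ be uniform on $\{1,\dots,m\}$ and the $g_i$ standard Gaussian, all independent of each other and of the matrices. Define
$$\Delta_i^2=\mathbb E\big(D_i^{q_A}-A(g_1^{a_1},\dots,g_i^{a_i},g_{i+1},\dots,g_k)\big)^2 .$$
By (4), $\Delta_k\le2\varepsilon$.

At stage $i$, the tuple $\mathbf g$ is standard Gaussian and independent of $G_i$. So (3) applies to $v=A(\cdot,\mathbf g)$ and $\mathcal N(\mathbf g)$. By the symmetry of $A$ and averaging over $a_i$, we have $\mathbb E|G_iv-u|_*^2=\Delta_i^2$. Since $g_i$ is independent of $(\hat v,v)$, we also have $\Delta_{i-1}^2=\mathbb E|\hat v-v|^2$. Therefore
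$$\Delta_{i-1}\le4\Delta_i+6\varepsilon,\qquad\text{and so}\qquad\Delta_0\le4^k(\Delta_k+2\varepsilon)\le4^{k+1}\varepsilon .$$

**Step 4: counting.** By Markov's inequality and averaging over $\mathcal T$, there is a choice of the matrices for which at least half of the forms satisfy
$$\|D_0^{q_A}-A\|_{L^2(g_1,\dots,g_k)}\le2\cdot4^{k+1}\varepsilon .$$
Two such forms with the same array $q_A$ would be within $4^{k+2}\varepsilon$ of each other. Their arrays are therefore distinct, and $|\mathcal T|\le2|\mathcal Q|$. Taking logarithms proves the lemma. ∎

## D Proof of Theorem 2

### D.1 Upper Bound

Identify a function of $x$ with its composition with $\Phi$. This preserves norms, boundedness and linear dimension. By (F1), a stable task satisfies
$$\sum_j(1-\rho^j)\|\Pi_j\eta\|^2\le\alpha,\qquad\text{hence}\qquad\sum_{j>k}\|\Pi_j\eta\|^2\le\sigma_k^2 .$$

Fix $\varepsilon\in(0,1)$. For $1\le j\le k$, a maximal separated family covers $\Pi_j\mathcal C_\delta$ at radius $\varepsilon/(k+1)$. For $j=0$, use a grid in $[-1,1]$. Taking sums of centers gives a finite set of polynomials such that every task has $\|\eta-p\|^2\le\sigma_k^2+\varepsilon^2$ for one of them.

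Replace each $p$ by $\mathbb E[p(g)\mid x]$, clipped to $[-1,1]$. Neither operation increases the distance to a task. So for $\lambda^2=\sigma_k^2+\varepsilon^2$, the list in Step 1 satisfies
$$\log|\mathcal L|\le\log\frac{3(k+1)}{\varepsilon}+\sum_{j=1}^kE_j\Big(d,\delta,\frac{\varepsilon}{k+1}\Big).\tag{5}$$

For $\delta=0$, Theorem 1 bounds this by $C(\log d)^{2k}$. Then (F5) with $a=\varepsilon$ gives $\limsup\mathcal R\le(1+\varepsilon)(\sigma_k^2+\varepsilon^2)$. Letting $\varepsilon$ tend to zero slowly with $d$ proves (a). ∎

### D.2 Two Tools for Lower Bounds

**Lemma 5.** *Let $\chi_1,\dots,\chi_M$ be orthonormal functions of $x$. Let $s$ be uniform on $\{\pm1\}^M$, and put $Q_s=M^{-1/2}\sum_Is_I\chi_I$. Let $\eta_s$ be $[-1,1]$-valued functions that belong to $\mathcal C_\delta$ with probability at least $1-q$. Then*
$$\sqrt{\mathcal R(n,d,\delta)}\ge\mathbb E_s\langle\eta_s,Q_s\rangle-\sqrt{2n/M}-2q .$$

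*Proof.* Use labels in $\{\pm1\}$ with conditional mean $\eta_s$. We may clip the learner's output to $[-1,1]$. Since $\|Q_s\|=1$,
$$\|\hat f-\eta_s\|\ge\langle\eta_s,Q_s\rangle-\langle\hat f,Q_s\rangle .$$

Condition on the inputs and the learner's internal randomness, which are independent of $s$. At most $2^n$ outputs remain possible. For each fixed output $f$, the variable $\langle f,Q_s\rangle$ is a Rademacher sum whose squared coefficients total at most $1/M$. The sub-Gaussian maximal inequality gives $\mathbb E\langle\hat f,Q_s\rangle\le\sqrt{2n/M}$.

The signs with $\eta_s\notin\mathcal C_\delta$ contribute at most $2q$ to the expected distance. Jensen's inequality finishes the proof. ∎

The second tool is a bounded polynomial link. Fix $\theta\in(0,\frac12)$ and an odd integer $J\ge3/\theta$. On $[-J,J]$ put
$$p(t)=\sin\big(J\arcsin(t/J)\big).$$
Up to sign, this is the degree-$J$ Chebyshev polynomial at $t/J$, and we extend it to $\mathbb R$ as that polynomial. Let $\bar p(t)$ be the value of $p$ at the nearest point of $[-\theta J,\theta J]$. Then
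$$|\bar p|\le1,\qquad\operatorname{Lip}(\bar p)^2\le\frac1{1-\theta^2},\qquad|\bar p(t)-t|\le\frac{|t|^3}3,\qquad|p(t)|\le e^{|t|}.\tag{6}$$

The first two bounds follow from the formula for $p$ and its derivative. For the third, when $|t|\le\theta J$, combine $|J\arcsin(t/J)-t|\le|t|^3/J^2$ with $|\sin t-t|\le|t|^3/6$. When $|t|>\theta J\ge3$, use $1+|t|\le|t|^3/3$. For the fourth, note that $|p(t)|\le1$ when $|t|\le J$, and $|p(t)|\le(2|t|/J)^J\le e^{|t|}$ otherwise.

### D.3 Lower Bound

Put $\ell=k+1$ and $\sigma=\sqrt{1-\theta}\,\sigma_k$. Let $\xi:\mathbb R\to\mathbb R$ be the identity clipped to a symmetric interval and rescaled to have Gaussian second moment one. Let $b=\sup|\xi|\ge1$, and let $\tilde\rho$ be the correlation of the values of $\xi$ at two $\rho$-correlated standard Gaussians. As the interval grows, $\tilde\rho\to\rho$. Fix the interval so that
$$1-\tilde\rho^{\,\ell}\le(1+\theta)(1-\rho^\ell).$$

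Take $x=g=(g_{a,i})_{a\le\ell,\,i\le m}$. For $I\in\{1,\dots,m\}^\ell$, define the orthonormal functions $\chi_I=\prod_a\xi(g_{a,I_a})$, so that $M=m^\ell$. Let $J$ be the least odd integer with $J\ge3b^\ell\sqrt{\ell m}/\theta$, and put
$$\eta_s=\bar p(\sigma Q_s).$$

*Stability.* By (6), every $s$ satisfies
$$\tfrac12\mathbb E(\eta_s(x)-\eta_s(x'))^2\le\frac{\sigma^2}{1-\theta^2}\,(1-\tilde\rho^{\,\ell})\le\alpha .$$

*Representation.* Let $z=\psi(x)$ list the nonconstant monomials of degree at most $\ell J$ in the variables $\xi(g_{a,i})$. Then
$$\log\dim H\le\ell J\log(\ell m+1)=O(\sqrt m\log m).$$
For a small constant $c$ and large $d$, the choice $m=\lfloor c(\log d/\log\log d)^2\rfloor$ gives $\dim H\le d$. Pad $\psi$ with zeros if needed.

The function $Q_s$ is affine in each variable $\xi(g_{a,i})\in[-b,b]$. Its largest absolute value is therefore attained at one of $2^{\ell m}$ vertices. By Hoeffding's inequality and a union bound,
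$$\sup|Q_s|\le3b^\ell\sqrt{\ell m}\le\theta J$$
except with probability at most $2e^{-m}$. When this bound holds, $\eta_s=p(\sigma Q_s)\in H$, so $\eta_s\in\mathcal C_0$.

*Correlation.* We have $\mathbb E_sQ_s^4\le3(M^{-1}\sum_I\chi_I^2)^2$. The right side factors over the $\ell$ blocks, and its expectation is at most $3(1+b^4/m)^\ell$. By (6),
$$\mathbb E_s\langle\eta_s,Q_s\rangle\ge\sigma-\sigma^3(1+b^4/m)^\ell .$$

The hypothesis of (b) says that $n=o(M)$. Lemma 5 gives $\liminf\sqrt{\mathcal R}\ge\sigma-\sigma^3$. Letting $\theta\to0$ proves (b). ∎

## E Proof of Theorem 3

### E.1 Part (a)

Since $\sigma_k^2\downarrow\alpha<r$, we can choose $k$ and $\varepsilon$ with $(1+\varepsilon)(\sigma_k^2+\varepsilon^2)<r$. For small $\delta$, Theorem 1 and (5) give $\log|\mathcal L|\le\Lambda(d,\delta)^C$. Apply (F5) with $a=\varepsilon$ and enlarge $C$. ∎

### E.2 Part (b)

The risk $\mathcal R$ is nonincreasing in $n$, and $\mathcal C_0\subset\mathcal C_\delta$. Theorem 2(b) with $k=0$ therefore gives $n^*\ge\log d$ for large $d$, uniformly in $\delta$. This settles $\delta=0$.

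Now let $0<\delta\le\frac12$. Fix $\theta$ so small that $\sigma=\sqrt{1-\theta}\,\sigma_0$ satisfies $\sigma-\sigma^3>\sqrt r$. Let $J\ge3/\theta$ be the least odd integer with
$$8e^4e^{-\theta^2J^2/4}\le\delta^2 .$$
Then $J\le C_1\sqrt{\log(1/\delta)}$. Put $m=\lfloor d^{1/J}\rfloor-1$, and suppose that $m\ge1$.

Take $x=g\in\mathbb R^m$ and $\chi_i=g_i$. Let $H$ be the polynomials of degree at most $J$, so that $\dim H\le(m+1)^J\le d$. Each $Q_s$ is standard Gaussian. By (6), the task $\eta_s=\bar p(\sigma Q_s)$ is $\alpha$-stable and has $\langle\eta_s,Q_s\rangle\ge\sigma-\sigma^3$. By (6) and Cauchy–Schwarz,
$$\|\eta_s-p(\sigma Q_s)\|^2\le4\,\mathbb E\big[e^{2|Q_s|}\mathbf 1\{|Q_s|>\theta J\}\big]\le4(2e^8)^{1/2}\big(2e^{-\theta^2J^2/2}\big)^{1/2}\le\delta^2 .$$

Thus every $\eta_s$ lies in $\mathcal C_\delta$, and Lemma 5 gives $n^*\ge c_1m$. This inequality is trivial if $m=0$. For large $d$ it follows that $d^{1/J}\le n^*/c_1+2\le(n^*)^2$. Hence
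$$\Lambda(d,\delta)\le(d^{1/J})^{C_1}\log d\le(n^*)^{2C_1+1}.$$
∎

### E.3 Part (c)

Split $\mathbb R$ into $d_z$ cells of equal Gaussian measure, and let $\psi$ list their indicators. Let $y=\eta(x)$ equal $\pm\sqrt\alpha$ on each cell, with independent uniform signs. These tasks are stable, because $\sum_j(1-\rho^j)\|\Pi_j\eta\|^2\le\|\eta\|^2=\alpha$.

At least $d_z-n$ cells contain no labeled point, and their signs are independent of the data. So $\mathcal R\ge\alpha(1-n/d_z)$. ∎

### E.4 Proof of Remark 3

In E.3 the label is a function of $x$, so $f=\eta$ is perfect. The other constructions use finitely many tasks with $\pm1$ labels. For these we choose the joint law of $(x,y,z)$ so that $\eta$ is perfect.

Put $z=\psi(x)+L\zeta$, where $\zeta$ is standard Gaussian and independent of $x$. Then $\mathbb E[z\mid x]=\psi(x)$, and the law of $(x,z)$ does not depend on the task. For a vector $a$ with $|a|\le1$, let
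$$W=\langle a,\zeta\rangle+\sqrt{1-|a|^2}\,W',$$
where $W'$ is an independent standard Gaussian. Set $y=1$ when $W$ is below its $(1+\eta(x))/2$ quantile, and $y=-1$ otherwise. The law of $(x,y)$ is the required one for every $a$, and
$$\operatorname{Cov}[\eta,z\mid y]^\top=(1-\|\eta\|^2)\,\mathbb E[\eta\psi]-L\,\|\eta\|^2\,\mathbb E[yW]\,a .$$

If $\|\eta\|\in\{0,1\}$, this vanishes at $a=0$. Otherwise $\mathbb E[yW]<0$, and it vanishes at a vector $a$ of norm $O(1/L)$. One large $L$ works for all the finitely many tasks. Then $\eta$ satisfies (C1), and it always satisfies (C2). ∎

## F Proofs of Corollaries 1 and 2

**Corollary 1.** The new class contains $\mathcal C_0$, so the lower bound persists.

For the upper bound, let $q$ be the Bernstein polynomial of $\phi$ on $[-\beta,\beta]$ of degree $D=\lceil\beta^2/\varepsilon^2\rceil$. On that interval $|q|\le1$ and $|q-\phi|\le\varepsilon$. Let $H'$ be the span of all products of $D$ bounded members of $H$. Then $\dim H'\le d^D$, and $q(h)\in K_0(H')$ because $1\in H$.

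Every task is therefore within $\varepsilon$ of $K_0(H')$. By Theorem 1, the degree-at-most-$k$ parts of the tasks have a cover of radius $2\varepsilon$ and log-size at most $C(D\log d)^{2k}$. The rest of D.1 applies with $2\varepsilon$ in place of $\varepsilon$. ∎

**Corollary 2.** Let $U(x)$ list an orthonormal basis of the centered members of $H$. Apply (F6) to $U/\kappa$, obtaining a coupling with $U=c_0\kappa\,\mathbb E[g\mid U]$.

For $h=b+\langle w,U\rangle\in H$, put $\tilde h(g)=\mathbb E[h\mid g]$. The functions $\tilde h$ form a space of dimension at most $d$, and $|h|\le1$ implies $|\tilde h|\le1$. Moreover,
$$v(\tilde h)=\mathbb E[hg]=\frac{\mathbb E[hU]}{c_0\kappa}=\frac{w}{c_0\kappa}.$$

By Lemma 1, the vectors $w$ arising from $K_0(H)$ have an $\varepsilon$-cover of log-size $O(\kappa^2\varepsilon^{-2}\log^2d)$. Add a grid for $b\in[-1,1]$ and clip the resulting functions to $[-1,1]$. By (F5), the risk is
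$$O\Big(\varepsilon^2+\frac{\kappa^2\log^2d}{\varepsilon^2n}\Big).$$
Take $\varepsilon^2=\kappa\log d/\sqrt n$. If this number is at least one, the claim is trivial. ∎
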